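\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[square,sort,comma,numbers]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\diag}{\operatorname{diag}}

\title{A Sharp Limit on Learning Selectivity from a Switching Mixture with Triplet Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The triplet BCM rule of Lawlor and Zucker assumes that the latent class of a mixture is constant across three samples. We let the class follow a Markov chain which switches with probability at most $\eps$ per sample. We consider all triplet rules for one linear neuron on a window of $W$ samples, with coefficients depending smoothly on finitely many sliding thresholds. Suppose such a rule has a stable selective state for equally likely classes with orthonormal means and no switching. We prove that for every small $\eps$ it has a stable nonselective state on some switching mixture whose means have condition number $O(\eps^{-(W-2)})$. The exponent is sharp. We give a rule whose stable states are exactly the selective ones up to a condition number of this order, uniformly in the number of classes. For $W=3$ this rule is triplet BCM, whose critical condition number is therefore of order $1/\eps$.
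\end{abstract}

A neuron is not told when the cause of its input changes. The triplet BCM rule of Lawlor and Zucker \cite{LZ,LZnips} extends the classical BCM rule \cite{BCM,IC} to noisy mixtures, and each stable state of its expected update responds to exactly one mixture component. The means need only be linearly independent, but the three samples in each update must come from the same class. Lawlor and Zucker report that mild violations of this multi-view assumption seem to move the fixed points little, and they leave the matter there. We determine how far the assumption can be relaxed when the class follows a Markov chain.

Our main result is that no triplet rule keeps this guarantee for all linearly independent means, however rarely the class switches. The rule may use any fixed window of $W$ samples and any finite list of sliding thresholds. We assume only that it has a stable selective state on one mixture without switching, with equally likely classes and orthonormal means. The obstruction is a single number $\mu$: the fraction of the triplet weight carried by terms whose presynaptic sample lies between the two postsynaptic ones. If $\mu\neq0$, switching pushes a selective state away from exact selectivity. If $\mu\ne\frac13$, a state which responds equally to three classes becomes stable for suitable means. These means have condition number $O(\eps^{-(W-2)})$, where $\eps$ bounds the switching probability and the constant depends on the rule.

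We also show that this exponent is attained. An extrapolated version of triplet BCM has exactly the selective stable states whenever $\kappa(W-1)(2\eps)^{W-2}$ is below an absolute constant. Here $\kappa$ is the condition number of the probability-weighted means. Under the same condition the rule converges with probability one to a zero of its expected update. As in the full-rank case of \cite{LZ}, we take independent windows, thresholds equal to their expectations, and as many classes as input dimensions.

Triplet terms are standard in models of spike timing dependent plasticity \cite{PG,GCAP}. For rules of this kind, the order of pre- and postsynaptic samples is irrelevant under the multi-view assumption, but under switching it decides how learning fails. The failure is not one of identifiability. Three consecutive outputs of a hidden Markov model are conditionally independent given the middle state, and batch tensor methods use this to recover the parameters \cite{AGHKT}. Among online methods, Ocker and Buice \cite{OB} find the attractors of nonlinear Hebbian rules for orthogonally decomposable input correlations. Lyu, Strohmeier and Needell \cite{LSN} treat tensor dictionary learning from Markovian data, with an algorithm which is not a synaptic rule. We know of no earlier lower bound for triplet rules under switching. Our bound concerns one linear neuron, and does not cover rules of higher degree or rules which first whiten the input.

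The article proceeds as follows:
\begin{itemize}
\item Switching mixtures, and the class of triplet rules
\item How a slightly asymmetric saddle can be made stable
\item The lower bound for all triplet rules
\item A rule which attains the bound, and the analysis of its expected update
\item Convergence of the noisy updates, and a small explicit example
\end{itemize}

\section{Notation for Switching Mixtures}

A \emph{model} has $K$ classes with probabilities $\alpha_k>0$, and a stochastic matrix $Q$ with stationary distribution $\alpha$. Its \emph{switching probability} is $\max_k(1-Q_{kk})$. Class $k$ has a distribution $P_k$ on $\R^K$ with mean $\vect d_k$ and finite variance. The means are linearly independent.

A \emph{window} is generated by running the stationary chain $Z_1,\dots,Z_W$ and then drawing $\vect d^{(t)}\sim P_{Z_t}$, independently given the chain. Throughout, $W\ge3$. The triplet input model of \cite{LZ} is the case $W=3$, $Q=I$. A neuron with weights $\vect m$ has responses $c^{(t)}=\vect m^T\vect d^{(t)}$.

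We regard vectors indexed by classes as functions. Their products and powers are taken entrywise, scalars stand for constant functions, and $e_k$ is the indicator of class $k$. We write
\[
\ip{x}{y}=\sum_k\alpha_kx_ky_k,\qquad \|x\|^2=\ip xx .
\]
Gradients and adjoints in these variables refer to this inner product, and a prime on a map denotes its Jacobian. By Jensen's inequality, a stochastic matrix with stationary distribution $\alpha$ is a contraction of $L^r(\alpha)$ for $1\le r\le\infty$.

\subsection{Responses and Conditioning}

Let $D$ have rows $\vect d_k^T$ and let $P=\diag(\alpha)$. The vector of expected responses to the classes is $c=D\vect m$. Set
\[
A=DD^TP .
\]
This operator is self-adjoint and positive definite for $\ip\cdot\cdot$. Every such operator arises from some means, for instance $D=(AP^{-1})^{1/2}$.

The \emph{condition number} $\kappa$ of the model is the ratio of the extreme singular values of $P^{1/2}D$. The ratio of the extreme eigenvalues of $A$ is then $\kappa^2$. For equally likely classes, $\kappa$ is the ordinary condition number of $D$.

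\section{Introduction to Triplet Rules}

Triplet BCM moves the weights in the direction
\begin{equation}\label{LZrule}
c^{(2)}(c^{(3)}-\theta)\,\vect d^{(1)},\qquad \theta=E[c^{(1)}c^{(2)}].
\end{equation}
No product contains a sample twice, so the expected update depends on each $P_k$ only through its mean. We keep this feature and allow general coefficients.

\begin{defin}[Triplet Rule]
A triplet rule with window $W$ has update direction
\[
\vect H=\sum_{a=1}^W\Big(\sum_{\substack{b<b'\\ b,b'\ne a}}w_{abb'}(\theta)\,c^{(b)}c^{(b')}-\sum_{b\ne a}v_{ab}(\theta)\,c^{(b)}\Big)\vect d^{(a)} .
\]
Here $\theta$ is a finite vector of thresholds. Each is the expectation of a polynomial in $c^{(1)},\dots,c^{(W)}$ of degree at most one in each variable. The coefficients are arbitrary $C^1$ functions of $\theta$.
\end{defin}

By conditional independence, $E[\vect H]=D^TPh(c)$, where
\[
h(c)_j=\sum_aE\Big[\sum_{b<b'}w_{abb'}(\theta)c_{Z_b}c_{Z_{b'}}-\sum_bv_{ab}(\theta)c_{Z_b}\,\Big|\,Z_a=j\Big].
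\]
The expected update of the responses is therefore
\begin{equation}\label{ode}
\dot c=Ah(c).
\end{equation}
The field $h$ depends on $Q$ and $\alpha$, and the means enter only through $A$.

A matrix is \emph{Hurwitz} if all its eigenvalues have negative real part. A \emph{stable state} is a zero $c$ of $h$ for which $Ah'(c)$ is Hurwitz. A state is \emph{selective} if it has exactly one nonzero entry, and \emph{nonselective} if it has at least two.

\begin{defin}[Admissible Rule]
A triplet rule is admissible if it has a stable selective state $\beta e_1$ on the model with $Q=I$ and $3W+2$ equally likely classes with orthonormal means.
\end{defin}

Fix such a state, and let $\theta^*$ be its thresholds. Let $\bar w$ and $\bar v$ be the sums of all the $w_{abb'}(\theta^*)$ and all the $v_{ab}(\theta^*)$. When $Q=I$ and $\theta=\theta^*$ we have $h_j=\bar wc_j^2-\bar vc_j$. At $\beta e_1$, row $j\ne1$ of $h'$ is $-\bar ve_j^T$. Stability therefore gives $\bar v>0$, and $h_1=0$ gives $\bar w\beta=\bar v$. In particular $\bar w\ne0$, and we define the \emph{middle weight}
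\[
\mu=\frac1{\bar w}\sum_{b<a<b'}w_{abb'}(\theta^*).
\]
The rule \eqref{LZrule} has $\mu=0$. The ordering $c^{(1)}(c^{(3)}-\theta)\vect d^{(2)}$ has $\mu=1$. Stochastic gradient ascent in $\frac13E[c^{(1)}c^{(2)}c^{(3)}]-\frac14\theta^2$ has $\mu=\frac13$. When $Q=I$ these three rules have the same expected update, and all are admissible.

\subsection{The Selective State Under Slow Switching}\label{slow}

Keep the $3W+2$ equally likely orthonormal classes, and let $Q$ be symmetric with switching probability at most $\eps$. The field $h$ is $C^1$ in $(c,Q)$. For small $\eps$, the implicit function theorem and continuity of eigenvalues give a stable state
\[
c=\beta e_1+O(\eps),\qquad \theta=\theta^*+O(\eps).
\]

Let $g$ be the field $h$ with its coefficients held fixed at this $\theta$, so that $g(c)=0$. The chain is reversible, so the Markov property in both directions gives
\begin{equation}\label{gform}
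g(y)=\sum_{s,t}\Big[p_{st}\,Q^s(y\,Q^ty)+q_{st}\,(Q^sy)(Q^ty)\Big]-\sum_{s=1}^{W-1}v_sQ^sy .
\end{equation}
The first sum runs over $s,t\ge1$ with $s+t\le W-1$. The $p_{st}$ collect the terms whose presynaptic sample is first or last. The $q_{st}$ collect those where it is in the middle, and we may take $q_{st}=q_{ts}$.

Write $p(z_1,z_2)=\sum p_{st}z_1^sz_2^t$, and define $q(z_1,z_2)$ in the same way. As $\eps\to0$ the coefficients converge, with
\begin{equation}\label{limits}
p(1,1)\to(1-\mu)\bar w,\qquad q(1,1)\to\mu\bar w,\qquad \sum_sv_s\to\bar v .
\end{equation}

\section{Connection Between Asymmetry and Stability}

If $h$ is a gradient, its saddles are unstable in \eqref{ode} for every $A$. We now show that an asymmetry of size $\delta$ can undo this, using means of condition number $O(1/\delta)$. Triangularizing a matrix by congruence, as we do below, is the method behind Ballantine's work on products of positive definite matrices \cite{Ballantine}; see \cite{AG} for a recent treatment of such products. What we need in addition is control of the condition number.

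\begin{lem}\label{stabilize}
There are absolute constants $\eta_0,C>0$ with the following property. Let $N$ be the direct sum of a real $2\times2$ matrix and a real scalar, within $\eta_0$ of $\diag(-1,1,1)$ in operator norm. Suppose $\delta=|N_{12}-N_{21}|>0$. Then there is a Hermitian positive definite $A_1$, of condition number at most $C\delta^{-2}$, such that $-A_1N$ is Hurwitz.
\end{lem}

\begin{proof}
It suffices to find a complex matrix $B$, of condition number $O(1/\delta)$, such that all eigenvalues of $B^*NB$ have positive real part. Indeed, if $A_1=BB^*$ then $A_1N$ is similar to $B^*NB$. We build $B$ by successive changes of basis for the form $x^*Ny$.

First diagonalize the symmetric part of the $2\times2$ block, rescale, and change the sign of a basis vector if needed. This change has bounded condition number and brings $N$ to
\[
\begin{pmatrix}-1&t\\-t&1\end{pmatrix}\oplus1,
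\]
where $t>0$ is within a constant factor of $\delta$. In the orthonormal basis $u_1=(1,\ii)/\sqrt2$, $u_2=(-1,\ii)/\sqrt2$, the first block is
\[
\begin{pmatrix}\ii t&1\\1&-\ii t\end{pmatrix}.
\]
Next pass to the basis $t^{-1/2}(u_1+tu_2/2)$, $t^{1/2}u_2$, keeping the third vector. This change has condition number $O(1/t)$, and the matrix becomes $N_0+O(t^2)$, where
\[
N_0=\begin{pmatrix}1+\ii&1\\1&0\end{pmatrix}\oplus1 .
\]

It remains to treat the fixed matrix $N_0$. Subtract $1/(1+\ii)$ times the first basis vector from the second. This clears the first row off the diagonal, and leaves the lower block $\diag(-1/(1+\ii),1)$. Rescale that block to $\diag(e^{3\pi\ii/4},1)$. Take $(1,1)$ as its first basis vector, and clear the rest of that row in the same way. The new diagonal entry is $1+e^{3\pi\ii/4}$, which has argument $3\pi/8$. Congruence preserves the argument of the determinant, so the last diagonal entry also has argument $3\pi/8$.

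Thus a fixed congruence makes $N_0$ triangular, with diagonal arguments $\pi/4$, $3\pi/8$, $3\pi/8$. For small $t$, the same congruence takes $N_0+O(t^2)$ to a matrix whose eigenvalues have positive real part.
\end{proof}

\section{Triplet Rules Lose Selectivity Under Switching}

\begin{thm}\label{lower}
Fix an admissible triplet rule with window $W$ and middle weight $\mu$. There are $C,\eps_0>0$, depending on the rule, such that the following hold for $0<\eps<\eps_0$.
\begin{enumerate}[1)]
\item If $\mu\ne0$, there is a model with $3W+2$ classes and orthonormal means which has a stable state with response $\beta+O(\eps)$ to one class, and response at least $\eps^{W-1}/C$ in modulus to another.
\item If $\mu\ne\frac13$, there is a model with $9W+6$ classes and $\kappa\le C\eps^{-(W-2)}$ which has a stable state with the same response $\beta+O(\eps)$ to three classes.
\end{enumerate}
In both cases the classes are equally likely, and $Q$ is symmetric and irreducible with switching probability at most $\eps$. The $P_k$ may be any distributions of finite variance with the given means.
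\end{thm}

At least one of the two cases applies to every admissible rule. In the proofs, constants may depend on the rule but not on $\eps$.

\subsection{Case 1: Biased States}

\begin{proof}[Proof of Theorem \ref{lower}, part 1]
Label the classes $1$, $2$, and $(i,\sigma)$ for $1\le i\le W$ and $\sigma\in\{0,\frac12,1\}$. Put $a_i=i\eps/(2W^2)$ and $r_i=1-a_i$. Let $Q$ be the symmetric stochastic matrix whose off-diagonal entries are
\[
Q_{(i,\sigma),1}=\sigma a_i,\qquad Q_{(i,\sigma),2}=(1-\sigma)a_i,
\]
their transposes, and zeros. It is irreducible, and its switching probability is $\frac32\sum_ia_i\le\eps$. Take $c$ and $g$ from subsection \ref{slow}.

Let $u_s=(Q^se_1)_1-(Q^se_1)_2$, which is $1+O(\eps)$ for $s\le W$. Then
\[
(Q^{s+1}e_1)_{(i,\sigma)}=r_i(Q^se_1)_{(i,\sigma)}+(1-r_i)\big[(Q^se_1)_2+\sigma u_s\big].
\]
By induction, $(Q^se_1)_{(i,\sigma)}$ is an affine function of $\sigma$ with slope $f_s(r_i)$, where
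\[
f_s(r)=(1-r)\sum_{l=0}^{s-1}r^{s-1-l}u_l .
\]

Consider the second difference $\ell_i(y)=y_{(i,0)}-2y_{(i,1/2)}+y_{(i,1)}$. It vanishes on each $Q^se_1$. Since $e_1\,Q^te_1$ is a multiple of $e_1$, only the middle terms of \eqref{gform} contribute to $\ell_i(g(c_1e_1))$. They give
\[
\ell_i\big(g(c_1e_1)\big)=\tfrac12c_1^2\,b(r_i),\qquad b(r)=\sum_{s,t}q_{st}f_s(r)f_t(r).
\]
The polynomial $b$ has degree at most $W-1$, and by \eqref{limits},
\[
b(0)=\sum_{s,t}q_{st}u_{s-1}u_{t-1}\to\mu\bar w\ne0 .
\]
Lagrange interpolation at the $W$ points $r_i$ gives
\[
|b(0)|\le C\eps^{-(W-1)}\max_i|b(r_i)|.
\]
Hence $\|g(c_1e_1)\|\ge\eps^{W-1}/C$. But $g(c)=0$, and $g$ is Lipschitz on bounded sets uniformly in $\eps$. After enlarging $C$ we obtain $\|c-c_1e_1\|\ge\eps^{W-1}/C$, so some $c_j$ with $j\ne1$ is at least this large in modulus.
\end{proof}

\subsection{Case 2: Spurious States}

We split each class into three. The transitions among the copies can then be varied without changing any threshold, so the rule cannot adapt its coefficients to them.

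\begin{proof}[Proof of Theorem \ref{lower}, part 2]
Let $K=3W+2$. Let $Q$ exchange classes $1$ and $2$ with probability $\eps/2$ and fix the others. Take $c$, $\theta$, $p$ and $q$ from subsection \ref{slow}. The means there are orthonormal and equally likely, so $h'(c)$ is Hurwitz.

For $x,y\in[0,1]$ we define a chain $\tilde Q$ on $\{1,\dots,K\}\times\Z_3$. States $(j,l)$ with $j\ge3$ are fixed. For $\{j,j'\}=\{1,2\}$, the chain moves from $(j,l)$
\begin{itemize}
\item to $(j',l)$ with probability $\eps(1-x)/2$,
\item to each of $(j',l\pm1)$ with probability $\eps x/4$,
\item to each of $(j,l\pm1)$ with probability $\eps y/4$,
\end{itemize}
and otherwise stays. This chain is symmetric with switching probability at most $\eps$. Its first coordinate is a Markov chain with matrix $Q$. Give it the uniform distribution, and let $\tilde h$ be its field. On functions which do not depend on $l$, the thresholds and the field agree with those of $Q$. Thus $\tilde c(j,l)=c_j$ is a zero of $\tilde h$ with thresholds $\theta$, for every $x$ and $y$.

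\emph{The Jacobian.} Let $\omega=e^{2\pi\ii/3}$. The matrix $\tilde h'(\tilde c)$ commutes with the shift of $l$. It therefore preserves the three spaces of functions $u_j$, $u_j\omega^l$ and $u_j\bar\omega^l$. On the first it acts as $h'(c)$.

On the other two spaces $\tilde Q$ acts by the same real symmetric matrix $T$. This matrix fixes $e_j$ for $j\ge3$, and has eigenvectors $\chi_\pm=e_1\pm e_2$ with eigenvalues
\[
\lambda_+=1-\tfrac34\eps(x+y),\qquad\lambda_-=1-\eps+\tfrac34\eps(x-y).
\]
The differential of each threshold at $\tilde c$ is shift invariant, so it vanishes on these two spaces. By \eqref{gform}, the Jacobian acts on each of them by the real matrix
\[
Ju=\sum_{s,t}\Big[p_{st}T^s(u\,Q^tc)+p_{st}T^s(c\,T^tu)+2q_{st}(T^su)(Q^tc)\Big]-\sum_sv_sT^su .
\]
It is the direct sum of a $2\times2$ block and a diagonal matrix. By \eqref{limits} and $\bar w\beta=\bar v$,
\begin{equation}\label{Jlimit}
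-J/\bar v\to\diag(-1,1,\dots,1)
\end{equation}
as $\eps\to0$, uniformly in $x$ and $y$.

\emph{Its asymmetry.} We have $\chi_+\chi_-=\chi_-$ and $\chi_-^TQ^tc=(1-\eps)^t(c_1-c_2)$. Setting
\[
G(z_1,z_2)=p(z_1,1-\eps)+p(z_1,z_2)+2q(z_2,1-\eps),
\]
we obtain $\chi_\pm^TJ\chi_\mp=(c_1-c_2)G(\lambda_\pm,\lambda_\mp)$. Therefore
\[
J_{21}-J_{12}=\tfrac12(c_1-c_2)\,\Delta(\lambda_+,\lambda_-),\qquad\Delta(z_1,z_2)=G(z_1,z_2)-G(z_2,z_1).
\]
Neither $c$ nor the polynomial $\Delta$ depends on $x$ or $y$.

Each of $p$ and $q$ is divisible by $z_1z_2$ and has total degree at most $W-1$. So each has degree at most $W-2$ in either variable, and the same is true of $\Delta(z,1)$. Moreover,
\[
\Delta(0,1)=2q(1,1-\eps)-p(1,1-\eps)\to(3\mu-1)\bar w\ne0 .
\]
Hence some Taylor coefficient of $\Delta$ at $(1,1)$, of order at most $W-2$, has modulus at least $1/C$. The polynomial $\xi\mapsto\Delta(1-\eps\xi_1,1-\eps\xi_2)$ then has a coefficient of modulus at least $\eps^{W-2}/C$.

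As $(x,y)$ ranges over $[0,1]^2$, the point $\xi=(1-\lambda_+,1-\lambda_-)/\eps$ ranges over a fixed nondegenerate parallelogram. On polynomials of degree at most $W-1$, the supremum over this parallelogram is a norm, equivalent to the largest modulus of a coefficient. Since $c_1-c_2\to\beta\neq0$, we can choose $x$ and $y$ so that
\[
|J_{21}-J_{12}|\ge\eps^{W-2}/C .
\]

\emph{The means.} By \eqref{Jlimit}, Lemma \ref{stabilize} applies to the first three coordinates of $-J/\bar v$. Scale the resulting matrix to have least eigenvalue $1$, and extend it by the identity. The remaining diagonal entries of $J$ are negative. We get a Hermitian positive definite $K\times K$ matrix $A_1$, of condition number at most $C\eps^{-2(W-2)}$, with $A_1J$ Hurwitz.

Let $A$ act on the three spaces above as $I$, $A_1$ and $\bar A_1$. It is Hermitian and commutes with complex conjugation, so it is a real symmetric positive definite matrix. It comes from means with $\kappa\le C\eps^{-(W-2)}$. The blocks of $A\tilde h'(\tilde c)$ are $h'(c)$, $A_1J$ and $\overline{A_1J}$, all of which are Hurwitz. So $\tilde c$ is a stable state, and it has response $c_1$ to the three classes $(1,l)$.

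To make the chain irreducible, carry out the construction with $\eps/2$. Then mix $\tilde Q$ with a sufficiently small multiple of the uniform transition matrix. The stable state persists by the implicit function theorem, and it stays shift invariant by local uniqueness.
\end{proof}

\section{Extrapolated Triplet BCM Rule}

By Theorem \ref{lower}, an exactly selective rule must have $\mu=0$. We therefore put the presynaptic sample first in every term. We then combine different lags, as in Richardson extrapolation, to cancel the effect of switching up to order $\eps^{W-2}$.

\begin{defin}[Extrapolated Triplet BCM]
Let $n=W-2$, and define $F_{st}$ by
\[
F(z_1,z_2)=\sum_{s,t}F_{st}z_1^sz_2^t=z_1z_2\sum_{\substack{i,j\ge0\\ i+j<n}}(1-z_1)^i(1-z_2)^j .
\]
The extrapolated rule has update direction
\[
\vect H=\sum_{s,t}F_{st}\,c^{(1+s)}\big(c^{(1+s+t)}-\theta_t\big)\,\vect d^{(1)},\qquad\theta_t=E[c^{(1)}c^{(1+t)}].
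\]
\end{defin}

For $W=3$ this is \eqref{LZrule}. For $W=4$ it is
\[
\big[3c^{(2)}(c^{(3)}-\theta_1)-c^{(3)}(c^{(4)}-\theta_1)-c^{(2)}(c^{(4)}-\theta_2)\big]\vect d^{(1)}.
\]

In this section $\alpha$ is arbitrary and $Q$ need not be reversible. Define
\[
\Gamma(U,V)(c)=U\big[c\,(Vc-\ip c{Vc})\big],
\]
which is bilinear in $(U,V)$. The Markov property gives $h=\sum F_{st}\Gamma(Q^s,Q^t)$. Also $\Gamma(I,I)=\nabla R$, where
\[
R(c)=\tfrac13\ip{c^3}1-\tfrac14\|c\|^4
\]
is the BCM objective function \cite{IC}. Summing the geometric series in $i$ gives
\[
F(z_1,z_2)=1-(1-z_2)^n-z_2\sum_{j=0}^{n-1}(1-z_1)^{n-j}(1-z_2)^j .
\]
If the switching probability is at most $\eps$, then $I-Q=\eps(I-\hat Q)$ for a stochastic matrix $\hat Q$ with stationary distribution $\alpha$. Expanding the powers of $I-\hat Q$, we find
\begin{equation}\label{pert}
h=\nabla R+\sum_i\nu_i\Gamma(U_i,V_i),\qquad\sum_i|\nu_i|\le\delta:=(W-1)(2\eps)^{W-2},
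\end{equation}
where all the $U_i$ and $V_i$ are stochastic with stationary distribution $\alpha$.

The field $h$ need not be a gradient, and its saddles differ from those of $R$. We obtain a Lyapunov function by composing $R$ with a change of variables. In the next lemma and theorem all constants are absolute.

\begin{lem}\label{change}
Suppose \eqref{pert} holds with $\delta$ below an absolute constant. Then there is a homeomorphism $\Psi$ of $\R^K$ which fixes $0$ and each $\alpha_k^{-1}e_k$, is $C^1$ away from $0$, and satisfies
\begin{equation}\label{Psi}
\|\Psi'(c)-I\|\le C\delta,\qquad\|\nabla R(\Psi(c))-h(c)\|\le C\delta\|h(c)\|\qquad(c\ne0).
\end{equation}
\end{lem}

\begin{proof}
Let $\iota(c)=c/\|c\|^2$ and $x=\iota(c)$. Then $h(c)=\|x\|^{-4}f(x)$, where
\[
f(x)=x^2-x+\sum_i\nu_iU_i\big[x(V_ix-\tau_i)\big],\qquad\tau_i=\frac{\ip x{V_ix}}{\|x\|^2}.
\]
Note that $|\tau_i|\le1$ and $\|\nabla\tau_i\|\le4/\|x\|$.

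We first truncate the perturbation. Fix a smooth $\sigma:\R\to[-3,3]$ with $0\le\sigma'\le1$ and $\sigma(t)=t$ on $[-2,2]$. Put $\bar x=\sigma(x)$, and define
\[
\zeta(x)=\sum_i\nu_iU_i\big[\bar x(V_i\bar x-\tau_i)\big],\qquad\bar f=x^2-x+\zeta,
\]
with $\tau_i$ still evaluated at $x$. Since $|\bar x|\le\min(3,|x|)$, the contraction property and the product rule give
\begin{equation}\label{zeta}
\|\zeta\|_\infty\le12\delta,\qquad\|\zeta\|\le4\delta\|x\|,\qquad\|\zeta'\|\le11\delta .
\end{equation}

Let $\xi=x-\bar x$. Then
\[
x(V_ix-\tau_i)-\bar x(V_i\bar x-\tau_i)=\xi(V_i\bar x-\tau_i)+\bar x\,V_i\xi+\xi\,V_i\xi .
\]
By Cauchy--Schwarz and contraction in $L^4(\alpha)$, we have $\|\xi\,V_i\xi\|\le\|\xi^2\|$. So $\|f-\bar f\|\le\delta(7\|\xi\|+\|\xi^2\|)$. In any coordinate where $\xi\ne0$ we have $|x|>2$, and hence $|\bar f|\ge x^2/4$ once $12\delta\le1$. Since $|\xi|\le|x|$, it follows that $|\xi|\le2|\bar f|$ and $\xi^2\le4|\bar f|$ in every coordinate. Therefore
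\begin{equation}\label{trunc}
\|f-\bar f\|\le18\delta\|\bar f\| .
\end{equation}

Next we move the roots of $\bar f$ back to $0$ and $1$. Put $r=\frac12(1-\sqrt{1-4\zeta})$ entrywise. Then $r$ obeys the bounds \eqref{zeta} up to a constant factor, and
\[
\bar f=(x-r)(x-1+r).
\]
Fix a smooth $\chi:\R\to[-1,1]$ equal to $-1$ on $(-\infty,\frac13]$ and to $1$ on $[\frac23,\infty)$. Let $y=Y(x)=x+\chi(x)r$. The bounds on $r$ give
\begin{equation}\label{Y}
\|y-x\|\le C\delta\|x\|,\qquad\|Y'-I\|\le C\delta .
\end{equation}
We compare $y^2-y$ with $\bar f$ in each coordinate.
\begin{itemize}
\item Where $x\le\frac13$, their difference is $-2r(x-r)$, and $|x-1+r|\ge\frac12$.
\item Where $x\ge\frac23$, their difference is $2r(x-1+r)$, and $|x-r|\ge\frac12$.
\item In between, their difference is $O(\delta)$, and $|\bar f|\ge\frac15$.
\end{itemize}
In all cases $|y^2-y-\bar f|\le C\delta|\bar f|$. Together with \eqref{trunc} this yields
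\begin{equation}\label{compare}
\|y^2-y-f\|\le C\delta\|f\| .
\end{equation}

Set $\Psi=\iota\circ Y\circ\iota$ and $\Psi(0)=0$. Then $\nabla R(\Psi(c))=\|y\|^{-4}(y^2-y)$, so \eqref{Y} and \eqref{compare} give the second inequality in \eqref{Psi}. We have $\iota'(x)=\|x\|^{-2}S_x$, where $S_x$ is the reflection across $x^\perp$. Since $S_c=S_x$ and $S_y=S_x+O(\delta)$,
\[
\Psi'(c)=\frac{\|x\|^2}{\|y\|^2}\,S_yY'S_x=I+O(\delta).
\]
Also $\|\Psi(c)\|=(1+O(\delta))\|c\|$, so $\Psi$ is continuous at $0$. Thus $\Psi-\mathrm{id}$ is Lipschitz with constant $C\delta<1$, and $\Psi$ is a homeomorphism.

Finally, let $c=\alpha_k^{-1}e_k$. Then $x=\bar x=e_k$ and $\tau_i=(V_i)_{kk}$. This gives $\zeta=0$, and so $\Psi(c)=c$.
\end{proof}

\begin{thm}\label{upper}
There is an absolute constant $\delta_0>0$ with the following property. Consider the extrapolated rule on any model with switching probability at most $\eps$ and
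\[
\kappa\,(W-1)(2\eps)^{W-2}\le\delta_0 .
\]
Then $h$ has exactly $2^K$ zeros, and the stable states are exactly $\alpha_k^{-1}e_k$ for $1\le k\le K$. The expected update \eqref{ode} has a strict Lyapunov function, and every solution converges to a zero. For almost every initial point, the limit is $0$ or one of the selective states.
\end{thm}

\begin{proof}
For any vectors $a$ and $b$ with $\|a-b\|\le\|b\|/(2\kappa)$, we have $\|A^{1/2}(a-b)\|\le\frac12\|A^{1/2}b\|$, and therefore
\begin{equation}\label{angle}
\ip a{Ab}\ge\tfrac12\ip b{Ab}.
\end{equation}
We take $\delta_0$ small enough that each relative error $C\delta$ below is at most $1/(2\kappa)$.

The zeros of $\nabla R(z)=z(z-\|z\|^2)$ are $0$ and the points $\beta_S1_S$. Here $S$ is a nonempty set of classes and $\beta_S=1/\sum_{k\in S}\alpha_k$. By \eqref{Psi}, the zeros of $h$ are exactly their $2^K$ preimages under $\Psi$.

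Let $\Phi=R\circ\Psi$. By \eqref{Psi}, $\|\nabla\Phi-h\|\le C\delta\|h\|$ away from $0$. In particular $\Phi$ is $C^1$ at $0$ as well. By \eqref{angle}, solutions of \eqref{ode} satisfy
\[
\frac{d}{dt}\Phi(c)=\ip{\nabla\Phi}{Ah}\ge\tfrac12\ip h{Ah}.
\]
Also $\Phi\to-\infty$ at infinity. So $-\Phi$ is a strict Lyapunov function, solutions are bounded, and by LaSalle's principle each converges to one of the finitely many zeros.

Now let $\Psi(c)=\beta_S1_S$. The Hessian of $R$ at $\beta_S1_S$ is $\beta_S\Sigma$, where
\[
\Sigma=\diag(1_S)-\diag(1_{S^c})-2\Pi_S
\]
and $\Pi_S$ is the orthogonal projection onto $1_S$. This is a self-adjoint involution with exactly $|S|-1$ positive eigenvalues. Apply \eqref{Psi} at $c+tu$, divide by $t$, and let $t\to0$. We get $\|\beta_S\Sigma\Psi'(c)u-h'(c)u\|\le C\delta\|h'(c)u\|$, and hence
\[
\|h'(c)u-\beta_S\Sigma u\|\le C\delta\|\beta_S\Sigma u\| .
\]
By \eqref{angle}, $\ip{\Sigma u}{Ah'(c)u}>0$ for all $u\ne0$.

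The inertia theorem \cite{OS} states that if $\Sigma$ is self-adjoint and $\Sigma M+M^*\Sigma$ is positive definite, then $M$ has no eigenvalue on the imaginary axis, and has as many in the right half-plane as $\Sigma$ has positive eigenvalues. Thus $Ah'(c)$ is hyperbolic with exactly $|S|-1$ unstable eigenvalues. So $c$ is stable exactly when $S=\{k\}$, and then $c=\alpha_k^{-1}e_k$ by Lemma \ref{change}. The origin is not a stable state, since $h'(0)=0$. The remaining zeros are hyperbolic saddles, whose stable manifolds have measure zero.
\end{proof}

The limit $0$ cannot be removed from the statement. Already for $Q=I$ and orthonormal means, every solution with all entries negative tends to $0$.

The extrapolated rule is admissible with $\mu=0$, since it has $h=\nabla R$ when $Q=I$. We can now state the sharp form of the bound.

\begin{cor}
For a triplet rule with window $W$, let $\kappa^*(\eps)$ be the infimum of $\kappa$ over all models with switching probability at most $\eps$ on which the rule has a nonselective stable state. Every admissible rule has $\kappa^*(\eps)=O(\eps^{-(W-2)})$ as $\eps\to0$. The extrapolated rule has $\kappa^*(\eps)=\Theta(\eps^{-(W-2)})$. In particular, triplet BCM has $\kappa^*(\eps)=\Theta(1/\eps)$.
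\end{cor}

\begin{proof}
Combine Theorems \ref{lower} and \ref{upper}.
\end{proof}

\section{Stochastic Approximation}

So far we have studied the expected update. We now check that the stable states of Theorem \ref{lower} trap the noisy iteration, and that the noisy iteration converges under the hypotheses of Theorem \ref{upper}. The arguments are standard \cite{RS,Benaim}. Let
\[
\vect m_n=\pi(\vect m_{n-1}+\gamma_n\vect H_n),\qquad\gamma_n>0,\quad\sum_n\gamma_n=\infty,\quad\sum_n\gamma_n^2<\infty .
\]
Here $\vect H_n$ is computed from a new independent window, with thresholds equal to their expectations at $\vect m_{n-1}$. The map $\pi$ is the Euclidean projection onto the ball $B_\rho=\{|\vect m|\le\rho\}$.

Write $\vect H_n=\bar h(\vect m_{n-1})+\vect\eta_n$, where $\bar h(\vect m)=D^TPh(D\vect m)$. Each term of $\vect H_n$ is a product of conditionally independent factors with finite second moments. So the conditional second moment of $\vect H_n$ is bounded on $B_\rho$, and the martingale $\sum\gamma_n\vect\eta_n$ converges with probability one.

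\begin{thm}\label{noisy}
\begin{enumerate}[1)]
\item Take any triplet rule and any stable state $D\vect m^*$ with $|\vect m^*|<\rho$. The probability that $\vect m_n\to\vect m^*$ tends to one as $|\vect m_0-\vect m^*|$ and $\sum\gamma_n^2$ tend to zero.
\item Under the hypotheses of Theorem \ref{upper}, and for $\rho$ large enough, $D\vect m_n$ converges with probability one to a zero of $h$.
\end{enumerate}
\end{thm}

\begin{proof}
Suppose $\Lambda\ge0$ has Lipschitz Euclidean gradient, and $\nabla\Lambda^T\bar h\le-a\Lambda$ at $\vect m_{n-1}$ for some $a>0$. Then
\[
E[\Lambda(\vect m_{n-1}+\gamma_n\vect H_n)\mid\vect m_0,\dots,\vect m_{n-1}]\le(1-a\gamma_n)\Lambda(\vect m_{n-1})+C\gamma_n^2 .
\]
As long as this holds and the projection does not increase $\Lambda$, the process
\begin{equation}\label{super}
\Lambda(\vect m_n)+a\sum_{i\le n}\gamma_i\Lambda(\vect m_{i-1})+C\sum_{i>n}\gamma_i^2
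\end{equation}
is a nonnegative supermartingale. Its convergence forces $\Lambda(\vect m_n)$ to converge and $\sum\gamma_i\Lambda(\vect m_{i-1})$ to be finite. Hence $\Lambda(\vect m_n)\to0$.

For part 1, Lyapunov's theorem gives a positive definite quadratic form $\Lambda$ in $\vect m-\vect m^*$ which satisfies the drift inequality on a small set $\{\Lambda<\ell\}$ inside $B_\rho$. Run the iteration without projection, and stop \eqref{super} at the first exit from this set. The probability of an exit is at most $(\Lambda(\vect m_0)+C\sum\gamma_n^2)/\ell$. If there is no exit, the projected and unprojected iterations agree and converge to $\vect m^*$ almost surely.

For part 2, \eqref{pert} gives
\[
\vect m^T\bar h(\vect m)=\ip c{h(c)}\le C'\|c\|^3-(1-\delta)\|c\|^4,
\]
with $C'$ depending on the model. Take $\rho$ so large that this is at most $-1$ for $|\vect m|\ge\rho/2$. The squared distance to $B_{\rho/2}$ then satisfies the drift inequality on $B_\rho$, and $\pi$ does not increase it. Hence this distance tends to zero. Since $\gamma_n\vect H_n\to0$ almost surely, the projection acts only finitely often.

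We finish with the following result \cite[Proposition 4.1 and Corollary 6.6]{Benaim}. Let a complete, locally Lipschitz field $\bar h$ have a strict Lyapunov function and finitely many zeros. Then any bounded sequence with increments $\gamma_n(\bar h(\vect m_{n-1})+\vect\eta_n)$, where $\gamma_n\to0$, $\sum\gamma_n=\infty$ and $\sum\gamma_n\vect\eta_n$ converges, tends to a zero of $\bar h$. We make our field complete by multiplying it by a positive function which equals $1$ on $B_\rho$. Theorem \ref{upper} supplies the other hypotheses.
\end{proof}

Part 2 does not assert that the noisy iteration avoids the saddles or the origin.

\section{A Spurious State of Triplet BCM}

For the rule \eqref{LZrule}, a smaller example can be written down directly if the chain is allowed to be irreversible.

\begin{example}
Take six equally likely classes $(\pm,l)$ with $l\in\Z_3$. At each step the class is kept with probability $1-\eps$. With probability $\eps/2$ the index $l$ advances by one, and with probability $\eps/2$ the class is redrawn uniformly. The field is $h(c)=Q[c(Qc-\ip c{Qc})]$.

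Let $c$ equal $2$ on the three classes $(+,l)$ and $0$ on the others. Then $Qc=2-\eps/2=\ip c{Qc}$ on the support of $c$, so $h(c)=0$. Put
\[
\lambda=1-\eps+\tfrac\eps2\omega=re^{\ii\varphi},\qquad s=1-\tfrac\eps2 .
\]
Let $A$ act on each pair $\{(+,l),(-,l)\}$ by
\[
A_0=\begin{pmatrix}1/r&\cos(\varphi/2)/\sqrt{rs}\\[2pt]\cos(\varphi/2)/\sqrt{rs}&1/s\end{pmatrix}.
\]
The means then form three mutually orthogonal pairs. They have nearly equal lengths, and the angle within each pair is $\varphi/2$.

On functions which do not depend on $l$, the Jacobian $h'(c)$ is $-2I+O(\eps)$. Its symmetric part is negative definite, so $Ah'(c)$ is Hurwitz there. On functions $u_\pm\omega^l$ the Jacobian is $2\lambda\diag(\lambda,-s)$. The matrix $A_0\diag(\lambda,-s)$ has trace $e^{\ii\varphi}-1$ and determinant $-e^{\ii\varphi}\sin^2(\varphi/2)$, so its only eigenvalue is $\ii e^{\ii\varphi/2}\sin(\varphi/2)$. On this space and its conjugate, the eigenvalues of $Ah'(c)$ therefore have real part
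\[
-2r\sin(\varphi/2)\sin(3\varphi/2).
\]
Since $\varphi\sim\sqrt3\,\eps/4$, this is negative for small $\eps$, and $\kappa\sim4/\varphi$. So for all small $\eps$ we have $\kappa\le10/\eps$, and triplet BCM has a stable state which responds equally to half of the classes.
\end{example}

\section{Conclusion}

We showed that, for triplet rules, the price of relaxing the multi-view assumption is a restriction on the geometry of the means. Under Markov switching with small probability $\eps$, every admissible triplet rule on $W$ samples has a nonselective stable state at condition number $O(\eps^{-(W-2)})$. The extrapolated rule has none below a constant multiple of this value. Each additional sample in the window therefore buys exactly one power of $1/\eps$, and the rule of Lawlor and Zucker has the optimal exponent among admissible rules on three samples.

The lower bound uses the fact that each term of the update involves at most three samples. We do not know whether a rule with products of more samples, on a fixed window, can keep exact selectivity for all linearly independent means.

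\end{document}
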